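# Temporal Fair Division from Rankings: Tight Bounds on the Scheduling Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

In temporal fair division with scheduling, goods arrive over $T$ rounds, each must be allocated within a window of $r$ rounds, and the cumulative allocation must stay fair. Choi and Li observed that $r\ge T/2$ suffices for temporal envy-freeness up to one good (TEF1), and asked whether a smaller buffer works. Their method is *ordinal*: it uses only the agents' rankings. We answer the question for all ordinal algorithms and for envy-freeness up to any number of goods (TEF$k$).

For every $n\ge2$ agents and every $k\ge1$, an ordinal algorithm can guarantee TEF$k$ if and only if $r\ge T/(2k)$. On instances with at most $s$ agents and $s$ goods, where $K=\lceil T/r\rceil$ and $s\ge(2K)^{20}$, the best ordinal guarantee is $k=\Theta(\min\{K,\sqrt{K\log s}\})$. Under identical days, the smallest ordinal buffer is $\Theta(\min\{n,T\})$ for each fixed $k$, and the best ordinal guarantee is $k=\Theta(1+\log(T/r))$ when $r\le T\le n$. The lower bounds do not apply to algorithms that know numerical values.

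## 1 Introduction

When goods are handed out over time, agents care about what they hold at every stage. EF1 cannot always be maintained at every stage, even if the future is known [He et al., 2019]. Choi and Li [2026] therefore let the allocator postpone goods using a *scheduling buffer* $r$. They obtain TEF1 with $r\ge T/2$ in general, and with $r\ge n/2$ when the same goods arrive every day.

Both buffers are large. The first merges the whole horizon into two batches, then runs Round-Robin forwards on one and backwards on the other. In return, it never asks an agent for a numerical value. One might hope that a more careful use of the rankings would allow much shorter delays, especially if agents tolerate envy up to a few goods.

This leads to our question: *given the agents' full rankings of all present and future goods, how much delay is needed to keep envy within $k$ goods at all times?*

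### 1.1 Main Results

Table 1 summarizes the results. Section 4 treats $r=1$ and Section 5 treats arbitrary buffers.

- **Allocations without Scheduling.** The best ordinal guarantee is exactly TEF$\lceil T/2\rceil$, for every $n\ge2$. With two agents, numerical values allow TEF1 [He et al., 2019], so the loss from using rankings grows linearly with time. The hard instance is exponentially large. A second construction gives the optimal order of $k$ for every size limit from $(2T)^{20}$ upwards.
- **Allocations with Scheduling.** For ordinal algorithms, the buffer $T/2$ cannot be lowered at all, and tolerating $k$ goods divides it by exactly $k$. Under identical days, an ordinal algorithm still needs a buffer linear in $\min\{n,T\}$ for every fixed $k$. When $T\le n$, however, this buffer shrinks exponentially in $k$.

**Table 1.** The least $k\ge1$ for which an ordinal algorithm guarantees TEF$k$ with buffer $r$. Here $K=\lceil T/r\rceil$.

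| Setting | Optimal $k$ | Reference |
|---|---|---|
| General, any $n\ge2$ | exactly $\lceil K/2\rceil$ | Theorem 4(a) |
| At most $s$ agents and $s$ goods, $s\ge(2K)^{20}$ | $\Theta(\min\{K,\sqrt{K\log s}\})$ | Theorem 4(b) |
| Identical days, $r\le T\le n$ | $\Theta(1+\log K)$ | Corollary 1 |

### 1.2 Related Works

The closest negative results are due to Cookson et al. [2025, Theorems 4 and 8]. They show that ordinal EF1 up to each day can fail for two agents, and also under identical days. Those examples exclude $k=1$ without scheduling, whereas our bounds grow with the horizon and are tight. Adams and Segal-Halevi [2026] study ordinal *proportionality* for repeated assignments without a buffer, and announce an $O(\log n)$ upper bound.

The two-round algorithm behind the buffer $T/2$ is from Elkind et al. [2025]. With numerical values, Chen [2026] obtains a $1/(n-1)$ approximation of TEF1 without scheduling. Amanatidis et al. [2026] study buffers that hold a bounded number of goods when the future is unknown.

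We borrow several tools. Discrepancy theory was applied to fair division among groups by Manurangsi and Suksompong [2021]. The tree in Theorem 1 adapts the classical path-or-siblings construction [Matoušek, 1999; Pach et al., 2007], and is similar in spirit to the three-permutations counterexample of Newman and Nikolov [2011]. Theorem 2 uses a doubling argument for covering codes [Cohen, 1983] and an averaging step inspired by Feige et al. [2011]. Theorem 3 combines a known lottery with concentration, as Benadè et al. [2018] do for random allocation. Theorem 6 iterates a two-coloring that Choi and Li use for three identical days.

## 2 Preliminaries

We use the model of Choi and Li [2026]. There are agents $N=[n]$, with $n\ge2$, and a set $O_t$ of goods arrives in round $t\in[T]$. Write $O^t=O_1\cup\dots\cup O_t$, $O=O^T$ and $m=|O|\ge1$. Each agent has a nonnegative additive valuation $v_i$.

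With buffer $r$, a good in $O_t$ must be irrevocably allocated in one of the rounds $t,\dots,\min\{t+r-1,T\}$. Thus $r=1$ means no scheduling. Agent $i$ holds $A_i^t$ after round $t$, and $A_i=A_i^T$. We write $\log$ for the base-two logarithm.

**Definition 1 (TEF$k$).** An allocation is *temporally envy-free up to $k$ goods* if, for all $t,i,j$, there is $X\subseteq A_j^t$ with $|X|\le k$ and $v_i(A_i^t)\ge v_i(A_j^t\setminus X)$. Throughout, $k$ is a positive integer.

**Definition 2 (Ordinal Algorithm).** The *ranking* of agent $i$ is the weak order $\succeq_i$ that $v_i$ induces on $O$. An algorithm is *ordinal* if it accesses the valuations only through the rankings. It knows all arrivals and rankings in advance, and its running time is unrestricted.

A *top set* of agent $i$ is a set $S\subseteq O$ such that $g\in S$ and $h\succeq_i g$ imply $h\in S$.

**Definition 3 (SD-TEF$k$).** An allocation is *stochastic-dominance TEF$k$* if, for all $t,i,j$ and every top set $S$ of agent $i$,
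$$|A_j^t\cap S|-|A_i^t\cap S|\le k. \tag{1}$$

**Definition 4 (Identical Days).** An instance has *identical days* if every round brings one copy of each of a fixed list of types. Each agent values all copies of a type equally.

The following equivalence is standard.

**Lemma 1.** *An allocation is TEF$k$ for all valuations inducing the given rankings if and only if it is SD-TEF$k$.*

*Proof.* Assume (1), and remove from $A_j^t$ the $k$ goods that $i$ ranks highest, or all goods if there are fewer. Every top set of $i$ now contains at least as many goods of $A_i^t$ as of the remainder. Since $v_i$ is a nonnegative combination of indicators of top sets, TEF$k$ follows.

Conversely, suppose that (1) fails for $S$, and let $u$ induce $\succeq_i$. For small $\varepsilon>0$, the valuation $\mathbf 1_S+\varepsilon u$ also induces $\succeq_i$ and violates TEF$k$. ∎

An ordinal algorithm therefore guarantees TEF$k$ exactly when its output is always SD-TEF$k$. Our lower bounds give rankings for which no such allocation exists.

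## 3 Commonly Used Fair Division Algorithms

Both procedures below produce an allocation $B$ of a single batch of goods. The left side of (1) is additive over batches, so their guarantees can be summed.

### 3.1 Round-Robin

In Round-Robin (RR), agents take turns in a fixed cyclic order, each picking a best remaining good.

**Observation 1.** *Let $S$ be a top set of $i$. Under RR, $|B_j\cap S|-|B_i\cap S|$ is at most $0$ if $i$ precedes $j$, and at most $1$ otherwise.*

Indeed, whenever $j$ picks from $S$, the most recent pick of $i$, if there is one, was also from $S$.

### 3.2 The Probabilistic Serial Lottery

We use the eating procedure of Bogomolnaia and Moulin [2001], rounded as by Aziz et al. [2024].

**Lemma 2.** *Every batch has a random allocation $B$ with the following property. For all $i,j$ and every top set $S$ of $i$, there is a random variable $Y\in[-1,1]$ with mean zero such that $|B_j\cap S|-|B_i\cap S|\le Y$.*

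*Proof.* Add dummy goods, ranked last, until the batch size is a multiple of $n$. Every agent eats a best unfinished good at unit speed. For each agent $j$ and each unit interval $[u-1,u)$, create a *slot* recording what $j$ eats in that interval.

The slot-by-good matrix is doubly stochastic. By the Birkhoff–von Neumann theorem, it is the mean of a random perfect matching, and this matching defines $B$. Label each allocated good with a uniformly random moment of its slot at which its owner was eating it. Each slot's label is then uniform on its interval.

Let $\tau$ be the time at which the batch's goods in $S$ are finished, with $\tau=0$ if there are none. Let $Z_j$ count the labels of agent $j$ below $\tau$. Then $Z_j\in\{\lfloor\tau\rfloor,\lceil\tau\rceil\}$ and $\mathbb E Z_j=\tau$.

Agent $i$ eats only from $S$ before $\tau$, and nobody eats from $S$ afterwards. Hence $|B_i\cap S|\ge Z_i$ and $|B_j\cap S|\le Z_j$. Take $Y=Z_j-Z_i$. ∎

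## 4 Temporal Fair Division without Scheduling

### 4.1 General Settings

We first show that reversing the picking order after each round is optimal.

**Theorem 1.** *Let $n\ge2$, $k\ge1$ and $r=1$. Every instance with $n$ agents and $T$ rounds has an SD-TEF$k$ allocation if and only if $T\le2k$. The impossibility holds even with only two distinct rankings, which are strict and agree on the goods of each single round.*

*Proof.* Suppose that $T\le2k$. Run RR in the order $1,\dots,n$ in odd rounds and in the reverse order in even rounds. An agent $j$ precedes an agent $i$ in at most $k$ rounds, so Observation 1 gives (1).

For the converse we construct an instance with $2k+1$ rounds. Any further rounds are left empty. Intuitively, two top sets of different agents will differ by a path in a tree, and one agent will be forced to own a whole path.

Take a rooted ordered tree of depth $2k+1$ in which every node of depth $d\le2k$ has
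$$(n-1)(2k-d)+1$$
children. The goods are the nodes other than the root, and the nodes of depth $t$ arrive in round $t$.

Agents $1,\dots,n-1$ rank the goods in *preorder*: a node comes first, followed by its subtrees from left to right. Agent $n$ ranks them in *postorder*: the subtrees from left to right come first, followed by the node. Both orders rank each level from left to right.

For a node $x$, define three sets of goods:

- $P_x$ contains the goods on the path from the root to $x$, including $x$ if it is a good;
- $D_x$ contains the proper descendants of $x$;
- $L_x$ contains the goods that precede $x$ in preorder and are not ancestors of $x$.

The set $L_x\cup P_x$ is a prefix of the preorder. The sets $L_x$ and $L_x\cup D_x$ are prefixes of the postorder.

Suppose that $A$ is SD-TEF$k$. For $i<n$, put $\Delta_i^t(X)=|A_n^t\cap X|-|A_i^t\cap X|$. Applying (1) to agents $i$ and $n$ gives
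$$\Delta_i^t(L_x\cup P_x)\le k,\qquad \Delta_i^t(L_x)\ge-k,\qquad \Delta_i^t(L_x\cup D_x)\ge-k.$$
Subtraction cancels the contribution of $L_x$:
$$\Delta_i^t(P_x)\le2k,\qquad \Delta_i^t(P_x)-\Delta_i^t(D_x)\le2k. \tag{2}$$

**Lemma 3.** *If $x$ has depth $d\le2k$ and $P_x\subseteq A_n$, then agent $n$ receives a child of $x$.*

*Proof.* Suppose not, and take $t=d+1$. The only proper descendants of $x$ that have arrived are its children. Let agent $i<n$ hold $c_i$ of them. Then $\Delta_i^t(P_x)=d$ and $\Delta_i^t(D_x)=-c_i$, so (2) gives $c_i\le2k-d$. At most $(n-1)(2k-d)$ children have been allocated, which is one too few. ∎

The root has an empty path. Applying Lemma 3 repeatedly from the root, we reach a leaf $x$ with $P_x\subseteq A_n$. Then $\Delta_1^{2k+1}(P_x)=2k+1$, contradicting (2). ∎

### 4.2 Instances of Bounded Size

The tree has more than exponentially many goods in $T$. We next show that polynomially many agents and goods already force $k=\Omega(\sqrt{T\log T})$.

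**Theorem 2.** *Let $r=1$. For all integers $1\le b\le T$, there is an instance with $T$ rounds and $n\le m\le2^{7b}(2T)^{10}$ in which SD-TEF$k$ requires $k\ge\sqrt{bT}/200$.*

*Proof.* Let $h=\lfloor T/b\rfloor$ and $R=bh\ge T/2$. Only the first $R$ rounds will contain goods. We need a small family of sets of rounds that correlates well with every possible pattern of rounding errors.

**Lemma 4.** *There is a family $\mathcal C$ of at most $16R^4\,11^b$ subsets of $[R]$, containing $[R]$ and closed under symmetric difference, with the following property. If $z\in\mathbb R^R$ satisfies $|z_t|\ge1/2$ for all $t$, then some $W\in\mathcal C$ satisfies*
$$\sum_{t\in W}z_t-\sum_{t\notin W}z_t\ \ge\ \frac{\sqrt{bR}}4 .$$

*Proof.* Regard $\{-1,1\}^R$ as a group under coordinatewise multiplication. Let
$$G=\Big\{y\in\{-1,1\}^R:\ \sum_ty_t\ge \sqrt{bR}/2\Big\},\qquad \rho=|G|/2^R.$$
A sum $X$ of $h$ independent uniform signs has $\mathbb EX^2=h$ and $\mathbb EX^4\le3h^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\ge\sqrt h/2]\ge3/32>1/11$. Splitting the coordinates into $b$ blocks of size $h$ shows that $\rho\ge11^{-b}$.

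Say that a subgroup $H$ *covers* $x$ if some probability distribution on $xH\cap G$ gives every coordinate a nonnegative mean. We build a subgroup that covers every $x$.

First, let $d$ be least with $2^d\ge2R^3/\rho$. Choose $x,w_1,\dots,w_d$ independently and uniformly. The $2^d$ points $x\prod_{a\in I}w_a$, for $I\subseteq[d]$, are uniform and pairwise independent.

Let $f_t(y)=y_t\mathbf 1_G(y)$. Every point of $G$ has coordinate sum at least $1$, so symmetry gives $\mathbb Ef_t\ge\rho/R$. Also $\operatorname{Var}f_t\le\rho$. By Chebyshev's inequality, the sum of $f_t$ over our points is nonpositive with probability at most
$$\frac{R^2}{2^d\rho}\le\frac1{2R}.$$
With probability at least $1/2$, all $R$ sums are positive. In that case the points lying in $G$, counted with multiplicity, show that $\langle w_1,\dots,w_d\rangle$ covers $x$. We can therefore fix a subgroup of size at most $2^d\le4R^3/\rho$ that covers at least half of all points.

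Next, suppose that $H$ leaves a fraction $u$ of the points uncovered. If $H$ covers $x$ or $xw$, then $\langle H,w\rangle$ covers $x$. Averaging over $w$ gives a choice that leaves a fraction at most $u^2$ uncovered. After $\lceil\log(R+1)\rceil$ such steps, the fraction is below $2^{-R}$ and hence zero. These steps multiply the size by at most $2R$.

Finally, adjoin $(-1,\dots,-1)$ and call the result $H$. Let $\mathcal C$ consist of the sets $\{t:w_t=-1\}$ for $w\in H$. It has the required size, contains $[R]$, and is closed under symmetric difference, hence also under complement.

Given $z$, let $x$ be its sign vector and draw $y$ from a distribution covering $x$. Then $xy\in H$, and
$$\mathbb E\sum_tz_tx_ty_t=\frac12\,\mathbb E\sum_ty_t+\sum_t\Big(|z_t|-\frac12\Big)\mathbb Ey_t\ \ge\ \frac{\sqrt{bR}}4 .$$
Take $W=\{t:x_ty_t=1\}$ for an outcome attaining at least this mean. ∎

**The instance.** There is one agent for each ordered pair $(U,U')\in\mathcal C^2$, so $n=|\mathcal C|^2$ is even. Round $t\in[R]$ brings disjoint sets $C_{t,1},\dots,C_{t,2R}$ of $n/2$ goods each. Thus
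$$m=R^2n\le256\cdot121^bR^{10}\le2^{7b}(2T)^{10}.$$

Call $\bigcup_tC_{t,p}$ *layer $p$*. All agents rank layers with smaller index higher. Within each layer $p$, agent $(U,U')$ has three tiers of tied goods. First come the sets $C_{t,p}$ with $t\in U\cap U'$, then those with $t\in U\triangle U'$, and then the rest.

For $X\subseteq[R]$, let $S_p(X)$ consist of layers $1,\dots,p-1$ together with $\bigcup_{t\in X}C_{t,p}$. The sets $S_p(U\cap U')$ and $S_p(U\cup U')$ are top sets of agent $(U,U')$. The sets $S_p(\emptyset)$ and $O$ are top sets of everyone.

Let $A$ be SD-TEF$k$. Define the *excess* of an agent, and the largest excess, by
$$e_j(S)=|A_j\cap S|-\frac{|S|}n,\qquad M_p(X)=\max_je_j(S_p(X)).$$
Each $e_j$ is additive, and $\sum_je_j(S)=0$ for every $S$. In particular, $M_p(X)\ge0$.

On a common top set, (1) keeps every agent within $k$ of the average. Hence $|e_j(S_p(\emptyset))|\le k$ and $|e_j(O^t)|\le k$. The latter gives $e_j(O_t)\le2k$.

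**Step 1: some layer has small excess on $\mathcal C$.** Applying (1) to agent $i=(U,U)$ gives
$$M_p(U)\le k+e_i(S_p(U))\le2k+\sum_{t\in U}e_i(C_{t,p}).$$
Averaged over the $2R$ layers, the last sum equals $\frac1{2R}\sum_{t\in U}e_i(O_t)\le k$. We can therefore fix a layer $p$ such that
$$\mathbb E_U\,M_p(U)\le3k,$$
where $U$ is uniform on $\mathcal C$.

**Step 2: the same layer has small excess on unions.** For agent $i=(U,U')$, nonnegativity of $M_p$, inequality (1) and additivity give
$$\begin{aligned}
M_p(U\cup U')&\le M_p(U\cup U')+M_p(U\cap U')\\
&\le2k+e_i(S_p(U\cup U'))+e_i(S_p(U\cap U'))\\
&=2k+e_i(S_p(U))+e_i(S_p(U'))\\
&\le2k+M_p(U)+M_p(U').
\end{aligned}$$
Fix $W\in\mathcal C$ and take $U'=U\triangle W$. Then $U'$ is also uniform on $\mathcal C$, and $U\cup U'=U\cup W$. Consequently,
$$\mathbb E_U\,M_p(U\cup W)\le8k\qquad\text{for every }W\in\mathcal C. \tag{3}$$

**Step 3: indivisibility forces a large excess.** Fix an agent $j$ and put $z_t=e_j(C_{t,p})$. This is an integer minus $1/2$, so $|z_t|\ge1/2$. Take $W$ from Lemma 4.

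Since $\mathcal C$ is closed under complement, a round $t$ belongs to $U\cup W$ with probability $1$ if $t\in W$, and with probability $1/2$ otherwise. By (3),
$$\begin{aligned}
8k&\ge\mathbb E_U\,e_j(S_p(U\cup W))\\
&=e_j(S_p(\emptyset))+\frac34\sum_tz_t+\frac14\Big(\sum_{t\in W}z_t-\sum_{t\notin W}z_t\Big)\\
&\ge e_j(S_p(\emptyset))+\frac34\sum_te_j(C_{t,p})+\frac{\sqrt{bR}}{16}.
\end{aligned}$$
The last line does not involve $W$, and its first two terms average to zero over $j$. Hence $k\ge\sqrt{bR}/128\ge\sqrt{bT}/200$. ∎

Independent lotteries give the matching upper bound.

**Theorem 3.** *With $r=1$, every instance has an SD-TEF$k$ allocation for $k=\big\lceil\sqrt{2T\ln(n^2mT)}\,\big\rceil$.*

*Proof.* Apply Lemma 2 independently in each round. The left side of any constraint (1) is bounded by a sum of at most $T$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, the constraint fails with probability at most $e^{-k^2/(2T)}\le1/(n^2mT)$.

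Each agent has at most $m$ nonempty top sets, so there are fewer than $n^2mT$ nontrivial constraints. With positive probability, all of them hold. ∎

## 5 Temporal Fair Division with Scheduling

Let $K=\lceil T/r\rceil$. For $q\in[K]$, *batch $q$* consists of the goods arriving in rounds $(q-1)r+1,\dots,\min\{qr,T\}$. The buffer allows us to allocate the whole batch in the last of these rounds.

### 5.1 General Settings

**Theorem 4.** *Let $T,r\ge1$.*

*(a) For every $n\ge2$ and $k\ge1$, an ordinal algorithm can guarantee TEF$k$ on all instances with $n$ agents if and only if $r\ge T/(2k)$.*

*(b) Let $s\ge(2K)^{20}$. The least $k$ that an ordinal algorithm can guarantee on all instances with $n,m\le s$ is $\Theta(\min\{K,\sqrt{K\log s}\})$, with absolute implied constants.*

*Proof.* Batching turns any instance into one with $K$ rounds and no scheduling, so the upper bounds of Section 4 apply with $K$ in place of $T$.

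For the lower bounds we space out the arrivals, as Choi and Li do for TEFX. Given an instance with $K$ rounds, let its $q$-th round arrive at time $(q-1)r+1$, and leave all other rounds empty. At time $\min\{qr,T\}$, every feasible schedule has allocated exactly the goods of the first $q$ original rounds. An SD-TEF$k$ allocation of the new instance thus gives one of the original instance.

By Lemma 1 and Theorem 1, the guarantee in (a) is possible exactly when $\lceil T/r\rceil\le2k$, that is, when $T\le2kr$.

The upper bound in (b) follows from Theorems 1 and 3, since $n^2mK\le s^4$. For the lower bound, apply Theorem 2 with $K$ rounds and
$$b=\min\{K,\lfloor(\log s)/14\rfloor\}\ge1.$$
Both $2^{7b}$ and $(2K)^{10}$ are at most $\sqrt s$, so the instance meets the size limit. ∎

Part (a) does not depend on having empty rounds. They can be filled with goods that everyone ranks last, since the original top sets remain top sets.

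### 5.2 Identical Days

Under identical days the arrivals cannot be spaced out, and different types may be delayed by different amounts. We handle all schedules at once using the following theorem.

**Theorem (Schmidt [1972]).** *There is a constant $c>0$ with the following property. For every multiset of $M\ge2$ points in $[0,1)^2$, there are $\alpha,\beta\in[0,1]$ such that the number of points in $[0,\alpha)\times[0,\beta)$ differs from $\alpha\beta M$ by at least $c\log M$.*

**Theorem 5.** *There is an absolute constant $C$ with the following property. Consider identical days with $\lceil n/r\rceil$ types, which all agents rank in the same strict order. If an SD-TEF$k$ allocation exists with buffer $r$, then*
$$r\ge\frac{\min\{n,T\}}{2^{Ck}}.$$

*Proof.* Put $H=\min\{n,T\}$ and $\mu=\lceil n/r\rceil$. We may assume $r\le H$, so $\mu r\le2n$. Intuitively, plotting one agent's goods by rank and time gives a point set that is too evenly spread.

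For integers $0\le x\le\mu$ and $0\le t\le H$, let $F(x,t)$ be the number of copies of the best $x$ types that agent $1$ holds after round $t$. Under any schedule, between $x(t-r)$ and $xt$ such copies have been allocated. These types form a common top set, so agent $1$ is within $k$ of the average. Therefore
$$\Big|F(x,t)-\frac{xt}n\Big|\le k+\frac{xr}n\le k+2. \tag{4}$$

For each copy of the $x$-th best type given to agent $1$ in a round $t\le H$, place a point at $\big(\frac{x-1}\mu,\frac{t-1}H\big)$. There are $M=F(\mu,H)$ points, and $|M-\mu H/n|\le k+2$ by (4).

The box $[0,\alpha)\times[0,\beta)$ contains $F(\lceil\alpha\mu\rceil,\lceil\beta H\rceil)$ points. Moreover,
$$0\le\frac{\lceil\alpha\mu\rceil\lceil\beta H\rceil-\alpha\beta\mu H}n\le\frac{\mu+H}n\le2.$$
The count in every such box is thus within $2k+6$ of $\alpha\beta M$. Schmidt's theorem gives $M\le2^{(2k+6)/c}$, which also holds if $M\le1$. Since $k\ge1$,
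$$\frac Hr\le\frac{\mu H}n\le2^{(2k+6)/c}+k+2\le2^{Ck}$$
for a suitable absolute constant $C$. ∎

We now show that the exponential dependence on $k$ can be attained.

**Theorem 6.** *Under identical days, an SD-TEF$k$ allocation exists for $k=\lfloor\log K\rfloor+1$. If $r\ge n$, one exists for $k=1$.*

*Proof.* If $r\ge n$, give every agent one copy of each type after every $n$ rounds, and allocate any remaining goods by RR in round $T$. Observation 1 gives the second claim.

For the first claim, we run RR once and repeatedly halve its outcome. Choose $d$ with $2^d\ge K$. Add dummy types, ranked last, until the number of types is a multiple of $n$. Run RR on $r2^d$ copies of each type. All agents make the same number of picks, which is a multiple of $2^d$.

For $0\le e\le d$, divide each agent's picks into consecutive *windows* of length $2^e$. A *level-$e$ block* is a set of copies that contains exactly $r2^{d-e}$ copies of each type and exactly one pick from every window of every agent. Each copy keeps its RR owner. The set of all copies is a level-$0$ block.

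**Lemma 5.** *Each block contributes at most $1$ to the left side of (1). If $e<d$, every level-$e$ block splits into two level-$(e+1)$ blocks.*

*Proof.* Fix a block and a top set $S$ of agent $i$. Agent $i$'s pick from window $u$ was made before agent $j$'s pick from window $u+1$. If the latter lies in $S$, so does the former. This matches all of $j$'s goods in $S$, except possibly her pick from the first window, to distinct goods of $i$ in $S$.

For the split, form two perfect matchings on the block. The first pairs copies of the same type. The second pairs each agent's picks from windows $2u-1$ and $2u$. A union of two perfect matchings is bipartite, and the two color classes of a proper two-coloring are the required blocks. ∎

Repeated splitting gives a binary tree whose $2^d$ leaves each contain $r$ copies of every type. For $q<K$, allocate batch $q$ according to the $q$-th leaf, ignoring dummies. Allocate batch $K$ by RR.

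The first $q$ leaves form a disjoint union of blocks, one for each digit $1$ in the binary expansion of $q$. For $q\le K-1$ there are at most $\lfloor\log K\rfloor$ such digits. Each block contributes at most $1$ to (1), and so does the final batch. ∎

Combining Theorems 5 and 6 with Lemma 1 gives the following.

**Corollary 1.** *Consider ordinal algorithms under identical days. For each fixed $k\ge1$, the smallest buffer that guarantees TEF$k$ is $\Theta(\min\{n,T\})$, with constants depending on $k$. For $r\le T\le n$, the least $k$ that can be guaranteed is $\Theta(1+\log(T/r))$.*

**Remark.** Theorem 6 uses $r\ge n$ rather than the bound $r\ge n/2$ of Choi and Li, because their ordinal subroutine RR′ need not return an EF1 allocation. This subroutine is RR in which an agent skips types she already holds.

Take four agents and two copies of each of $a,\dots,f$. Let the rankings of agents $1,2,3$ begin with $(a,b,c)$, $(a,b,d)$ and $(d,e,f)$. Let agent $4$ value $c,a,b,e,f,d$ at $12,11,10,3,2,1$. Then RR′ gives $\{a,b,c\}$ to agent $1$ and $\{c,e,f\}$ to agent $4$. Agent $4$ values her own bundle at $17$, and agent $1$'s bundle without its best good at $21$.

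Their existence theorem survives. For any partition of the goods into categories, Biswas and Barman [2018] find an EF1 allocation that gives each agent at most $\lceil|Q|/n\rceil$ goods from each category $Q$. With types as categories, this can replace RR′, but it uses numerical values.

## 6 Discussion

For algorithms that use only rankings, batching and alternating the Round-Robin order is exactly optimal in general, for every buffer and every number of agents. Limiting the size of the instance, or repeating the same goods every day, improves the dependence on $T/r$. Neither restriction, in the ranges we studied, makes the envy bounded.

Several questions remain open. For algorithms that know numerical values, we have not determined the optimal buffer. Spacing out the three-agent, 23-good example of He et al. [2019], as in Theorem 4, shows that TEF1 requires $r\ge T/22$. The right constant therefore lies between $1/22$ and $1/2$. Under identical days with $T$ much larger than $n$, we do not know whether rankings suffice for $k=O(1+\log(n/r))$, or for TEF1 with $r=\lceil n/2\rceil$.

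## References

- Adams, T. and Segal-Halevi, E. (2026). Perpetually fair assignments via balanced sequences of permutations. arXiv:2602.21687.
- Amanatidis, G., Giaconi, G., Markakis, E., and Protopapas, N. (2026). Online fair division meets reordering buffers. arXiv:2607.01159.
- Aziz, H., Freeman, R., Shah, N., and Vaish, R. (2024). Best of both worlds: Ex ante and ex post fairness in resource allocation. *Operations Research*, 72.
- Benadè, G., Kazachkov, A. M., Procaccia, A. D., and Psomas, A. (2018). How to make envy vanish over time. *EC*.
- Biswas, A. and Barman, S. (2018). Fair division under cardinality constraints. *IJCAI*.
- Bogomolnaia, A. and Moulin, H. (2001). A new solution to the random assignment problem. *Journal of Economic Theory*, 100.
- Chen, T. (2026). Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782.
- Choi, K.-W. and Li, M. (2026). Temporal fair division of indivisible goods with scheduling. arXiv:2601.12835.
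- Cohen, G. (1983). A nonconstructive upper bound on covering radius. *IEEE Transactions on Information Theory*, 29.
- Cookson, B., Ebadian, S., and Shah, N. (2025). Temporal fair division. *AAAI*. arXiv:2410.23416.
- Elkind, E., Lam, A., Latifian, M., Neoh, T. Y., and Teh, N. (2025). Temporal fair division of indivisible items. *AAMAS*. arXiv:2410.14593.
- Feige, U., Mirrokni, V. S., and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40.
- He, J., Procaccia, A. D., Psomas, A., and Zeng, D. (2019). Achieving a fairer future by changing the past. *IJCAI*.
- Manurangsi, P. and Suksompong, W. (2021). Almost envy-freeness for groups: Improved bounds via discrepancy theory. arXiv:2105.01609.
- Matoušek, J. (1999). *Geometric Discrepancy*. Springer.
- Newman, A. and Nikolov, A. (2011). A counterexample to Beck's conjecture on the discrepancy of three permutations. arXiv:1104.2922.
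- Pach, J., Tardos, G., and Tóth, G. (2007). Indecomposable coverings. In *Discrete Geometry, Combinatorics and Graph Theory*. Springer.
- Schmidt, W. M. (1972). Irregularities of distribution, VII. *Acta Arithmetica*, 21.
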